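# A square-root law for the capacity of nearest-prototype classifiers on finite distance spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a distance space of at most $N$ points whose half-spaces have VC-dimension at most $w$. We ask how many points can be shattered by classifiers that use $n$ prototypes. Counting prototype sets gives $O(n\log N)$, and counting pairwise comparisons gives $O(n^2w\log n)$. We show that the VC-dimension is at most a constant times
$$n\min\{B,\ w(\ln n+\sqrt B),\ nw\},\qquad B=\ln(eN/n),$$
for the majority vote of the $k$ nearest prototypes, for every odd $k$. If distances lie in $[0,1]$ and the points must be classified with width greater than $\gamma$, the bound holds with $B=\min\{\ln(eN/n),\,w\ln(en/\gamma)\}$. It is attained by metric spaces, up to an absolute constant factor, whenever $k\le n/2$ and $w$, $N/n$ and $1/\gamma$ exceed an absolute constant. For instance, for fixed, sufficiently large $w$ and $N=2^n$, the largest possible VC-dimension has order $n^{3/2}$.

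## 1. Introduction

A nearest-prototype classifier needs only the ability to compare distances. It can therefore be used on any set equipped with a dissimilarity function, whether or not the triangle inequality holds. Anthony and Ratsaby [4] analyzed such classifiers on finite distance spaces by way of *half-spaces*: sets consisting of the points closer to one given point than to another (see also [5]). A classifier with $n$ prototypes is a Boolean combination of at most $n^2/4$ half-spaces, and their error bound accordingly contains $n^2$ times a measure of the complexity of half-spaces.

In Euclidean space the quadratic factor is unnecessary, since polynomial sign-pattern counting gives a VC-dimension of order at most $n\log n$ in each fixed dimension [2]. A general distance space has no such algebraic structure. Its half-spaces are still related to one another, because the comparisons made at any one point must be transitive. It is natural to ask what these relations imply. Can prototypes have quadratic capacity in a space whose half-spaces are simple? If so, how many points must the space have, and how finely must it resolve distances?

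In this paper we determine the worst-case capacity up to a constant factor. Suppose that the VC-dimension of the half-spaces is bounded by a fixed, sufficiently large constant, and that $n^2\le N\le e^{n^2}$. Then the largest VC-dimension of $n$-prototype classifiers on a space of at most $N$ points is
$$\Theta\big(n\log n+n\sqrt{\log N}\big).$$
So quadratic capacity does occur, but only in spaces of $e^{\Omega(n^2)}$ points. The full result, Theorem 1, also gives the dependence on the VC-dimension of the half-spaces and on the *width* of classification, a measure of confidence used in [4]. It covers votes among the $k$ nearest prototypes, and the order of the answer is the same for all odd $k\le n/2$.

The square root arises from a trade-off. By passing to a subfamily of classifiers, we make the prototypes of a random classifier only weakly dependent. Each prototype is then nearly tied with few others, and only these near-ties need to be resolved by half-spaces. Weaker dependence requires a smaller subfamily but leaves fewer near-ties. An explicit construction shows that balancing the two costs gives the correct answer.

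## 2. Setup

### 2.1. Prototype classifiers and their width

Write $[n]=\{1,\dots,n\}$. A *distance space* is a finite set $\mathcal X$ with a function $d:\mathcal X\times\mathcal X\to[0,1]$. No other property of $d$ is assumed. Throughout, $2\le n\le|\mathcal X|\le N$, and $k=2t-1<n$ is odd.

A classifier is given by distinct prototypes $R=(p_1,\dots,p_n)$ in $\mathcal X$ and labels $\sigma\in\{-1,1\}^n$. We assume that each label occurs at least $t$ times, since otherwise the vote is constant. We list the negative prototypes first, so there are fewer than $n$ choices of $\sigma$.

At a point $x$, order the indices $i$ by increasing $d(x,p_i)$, breaking ties in favor of the smaller index. We call this *the order at $x$*. The classification $h_{R,\sigma}(x)$ is the majority label among the first $k$ indices.

Let $d^+(x)$ and $d^-(x)$ be the distances from $x$ to its $t$th nearest positive and $t$th nearest negative prototype. The *signed width* is
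$$f_{R,\sigma}(x)=d^-(x)-d^+(x).$$
The vote is won by the label whose $t$th representative comes first. Hence $h_{R,\sigma}(x)=1$ if and only if $f_{R,\sigma}(x)>0$. For $k=1$ this is the signed width of [4]. We usually omit the subscripts.

### 2.2. Half-spaces

For $p,q\in\mathcal X$ let
$$W^{(p,q)}=\{x: d(x,p)<d(x,q)\}.$$
The *half-space dimension* of $\mathcal X$ is the VC-dimension of the class of these sets. We suppose that it is at most an integer $w\ge1$.

By Sauer's lemma [3, Theorem 3.6], the number of traces on $s$ points of a class of VC-dimension at most $v$ is at most
$$\sum_{i\le v}\binom si\le z^{-v}(1+z)^s\le z^{-v}e^{zs}\qquad(0<z\le1).\tag{1}$$
Taking $z=v/(s+v)$ bounds it by
$$\Phi_v(s):=\big(e(1+s/v)\big)^v.\tag{2}$$
We will often use the consequence that $2^s\le O(1)\,\Phi_v(s)^{O(1)}$ implies $s=O(v)$, for $v\geq 1$. Implied constants are absolute unless a parameter is said to be fixed.

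### 2.3. Capacity and the growth function

Let $0\le\gamma\le1$. A set $S\subseteq\mathcal X$ is *$\gamma$-shattered* if for every $y:S\to\{-1,1\}$ some classifier satisfies $y(x)f(x)>\gamma$ for all $x\in S$. The *capacity* $V_\gamma(\mathcal X)$ is the largest size of such a set.

We say that $Z\subseteq S$ *fits* a classifier if
$$\{x\in S:f(x)>\gamma\}\subseteq Z\subseteq\{x\in S:f(x)>0\}.$$
Let $\Pi_\gamma(m)$ be the least number such that, whenever $|S|\le m$, some family of at most that many subsets of $S$ contains a fit for every classifier. Such a family is a disambiguation in the sense of [1]. The function $\Pi_0$ is the usual growth function. If $m$ points are $\gamma$-shattered then $\Pi_\gamma(m)=2^m$.

Our bounds are expressed through
$$B=\min\Big\{\ln\frac{eN}{n},\ w\ln\frac{en}{\gamma}\Big\},\qquad D=D(\gamma)=n\min\big\{B,\ w(\ln n+\sqrt B),\ nw\big\},\tag{3}$$
where $1/0=\infty$. Note that $B\ge1$ and $n\le D\le n^2w$.

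We write $H$ for entropy and $I$ for mutual information, both with natural logarithms.

## 3. Towards bounding the growth function

In this section $S\subseteq\mathcal X$ has at most $m$ points.

### 3.1. Quantized distances

Half-spaces compare one distance with another. We first observe that they also control comparisons of distances with fixed thresholds. The counting step is the standard one for pseudo-dimension (compare [13]).

**Proposition 1.** *For each $x\in S$, let $c_x:[0,1]\to[r]$ be non-decreasing. As $p$ ranges over $\mathcal X$, the vector $(c_x(d(x,p)))_{x\in S}$ takes at most $\Phi_w(mr)$ values.*

*Proof.* The vector is determined by the set
$$E_p=\{(x,a)\in S\times[r]:c_x(d(x,p))\le a\}.$$
Suppose that these sets shatter $T\subseteq S\times[r]$. The members of $T$ have distinct first coordinates, because $(x,a)\in E_p$ implies $(x,a')\in E_p$ for $a'>a$.

Given $A\subseteq T$, choose $p,q$ with $E_p\cap T=A$ and $E_q\cap T=T\setminus A$. Then $d(x,p)<d(x,q)$ for $(x,a)\in A$, and the reverse inequality holds for $(x,a)\in T\setminus A$. Thus half-spaces shatter the first coordinates of $T$, and $|T|\le w$. Now apply (2). $\square$

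### 3.2. The entropy of a selection

Recording a half-space on all of $S$ costs about $w\ln(m/w)$ nats. To find the $k$ nearest prototypes, however, most half-spaces are needed on only a small part of $S$. We exploit this by running Hoare's selection algorithm [14] at all points simultaneously. The pivots are chosen by common random priorities, as in randomized search trees [16].

**Proposition 2.** *Let $G$ be a graph on $[n]$ with $|G|$ edges. For each $x\in S$ fix a clique $J_x$ of $G$ and an integer $0\le k_x\le|J_x|$. Let $R$ have any probability distribution, and let $T_x$ be the set of the first $k_x$ members of $J_x$ in the order at $x$. Then, for $0<\eta\le1$,*
$$H\big((T_x)_{x\in S}\big)\le3\eta m+w|G|\big(3+\ln(1/\eta)\big).$$

*Proof.* Let $\pi_1,\dots,\pi_n$ be independent and uniform on $(0,1)$, and independent of $R$. Each $x$ keeps a set $O_x$ of undecided indices, initially $J_x$. Process the indices $i$ in increasing order of $\pi_i$. At every $x$ with $i\in O_x$, compare the *pivot* $i$ with all other members of $O_x$. Together with the earlier answers, this reveals the rank of $i$ in $J_x$.

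If this rank is at most $k_x$, remove $i$ and its predecessors from $O_x$; they belong to $T_x$. Otherwise remove $i$ and its successors; they do not. At the end, all the sets $T_x$ are known.

Fix $\pi$, and consider an edge $ij$ with $\pi_i<\pi_j$. Let $S_{ij}$ be the set of points at which $i$ is compared with $j$. This set is determined by the answers for earlier pivots. The answers on $S_{ij}$ are given by the trace of one half-space, namely the set where the prototype of larger index is strictly closer. Apply the chain rule, and use (1) with $z=\eta\pi_i^2$:
$$H\big((T_x)_x\big)\le\sum_{ij\in G,\ \pi_i<\pi_j}\Big(\eta\pi_i^2\,\mathbb E_R|S_{ij}|+w\ln\frac1{\eta\pi_i^2}\Big).\tag{4}$$
We average (4) over $\pi$. Since $\mathbb E\ln(1/\min\{\pi_i,\pi_j\})=3/2$, the second terms contribute $w|G|(3+\ln(1/\eta))$.

For the first terms, fix $R$ and $x$, and place a marker in the ordered set $J_x$ just after rank $k_x$. For distinct $i,j\in J_x$, let $J(i,j)$ consist of $i$, $j$ and every index lying between either of them and the marker. While an index is undecided, so is every index between it and the marker. Also, no index is undecided after it has been processed. Therefore pivot $i$ can be compared with $j$ at $x$ only if $\pi_i$ is the least priority in $J(i,j)$.

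At most $6(s-1)$ ordered pairs have $|J(i,j)|=s$. Of these, at most $4(s-1)$ lie on one side of the marker and at most $2(s-1)$ straddle it. The expected contribution of $x$ is therefore at most
$$\eta\sum_{s\ge2}6(s-1)\int_0^1a^2(1-a)^{s-1}\,da=12\eta\sum_{s\ge2}\frac{s-1}{s(s+1)(s+2)}=3\eta.$$
Summing over $x$ completes the proof. $\square$

### 3.3. Decoupling the prototypes

The idea of conditioning to reduce dependence, with the marginal entropies as a potential, comes from correlation rounding [8, 15]. We need the following variational form of it.

**Proposition 3.** *Let $U_1,\dots,U_n$ be functions on a non-empty finite set $\Omega$, each taking at most $e^b$ values, and let $K>0$. There is a subset $\Omega'\subseteq\Omega$ with $|\Omega'|\ge e^{-nb/K}|\Omega|$ such that, under the uniform distribution on $\Omega'$, every function $Q$ on $\Omega'$ satisfies*
$$\sum_{j=1}^nI(Q;U_j)\le K\,H(Q).$$

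*Proof.* For non-empty $A\subseteq\Omega$ put $\Psi(A)=K\ln|A|-\sum_jH_A(U_j)$, where $H_A$ refers to the uniform distribution on $A$. Let $\Omega'$ maximize $\Psi$. Then
$$K\ln|\Omega'|\ge\Psi(\Omega')\ge\Psi(\Omega)\ge K\ln|\Omega|-nb,$$
which gives the size bound. Averaging $\Psi$ over the level sets of $Q$, weighted by their probabilities, gives
$$\Psi(\Omega')\ge K\big(\ln|\Omega'|-H(Q)\big)-\sum_jH(U_j\mid Q).$$
This rearranges to the stated inequality. $\square$

## 4. Bounding the growth function

This section is devoted to proving the following bound.

**Proposition 4.** *If $m\ge eD$, then $\ln\Pi_\gamma(m)\le40D\ln(m/D)$.*

Fix $S$ with $|S|\le m$, and put $\eta=D/m$ and $\rho=\ln(1/\eta)$. Then
$$\rho\ge1,\qquad m/w\le n^2/\eta.\tag{5}$$
We treat separately the three possible values of the minimum defining $D$.

### 4.1. Rounding, and two simple cases

Let $\phi(a)=\lfloor a/\gamma\rfloor$ if $\gamma>0$, and $\phi(a)=a$ if $\gamma=0$. The *rounded profile* of $p_j$ is the vector
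$$U_j=\big(\phi(d(x,p_j))\big)_{x\in S}.$$
Let $\bar h$ be the result of the vote on $S$ when $\phi\circ d$ is used in place of $d$. As $\phi$ is non-decreasing, $\bar h(x)=1$ exactly when $\phi(d^+(x))<\phi(d^-(x))$. Hence
$$f(x)>\gamma\ \Longrightarrow\ \bar h(x)=1\ \Longrightarrow\ f(x)>0.\tag{6}$$

Let $e^b$ be the number of possible rounded profiles. Clearly $b\le\ln N$. For $\gamma>0$ the function $\phi$ takes at most $2/\gamma$ values on $[0,1]$, so Proposition 1 and (5) give
$$b\le w\ln\frac{3en^2}{\gamma\eta}\le4\rho w\ln\frac{en}\gamma.\tag{7}$$

*The case $D=nB$.* If $B=\ln(eN/n)$, there are at most $2^n\binom Nn\le e^{2D}$ classifiers in all. Otherwise $B=w\ln(en/\gamma)$. By (6), the set $\{\bar h=1\}$ fits the classifier, and it is determined by $\sigma$ and $U_1,\dots,U_n$. By (7) there are at most $ne^{4\rho D}$ such sets. Either way, Proposition 4 holds.

*The case $D=n^2w$.* Fix $\sigma$, and choose one $R$ for each distinct trace $\{f>0\}\cap S$. Apply Proposition 2 to the uniform distribution on these choices, with $G$ complete, $J_x=[n]$ and $k_x=k$. The logarithm of the number of traces is at most
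$$3D+\binom n2w(3+\rho)\le5\rho D.$$
Allowing for the choices of $\sigma$ adds at most $\ln n$, so Proposition 4 holds.

For the rest of the section we assume that $D=nw(\ln n+\sqrt B)$.

### 4.2. Cells

Fix $\sigma$, and let $\Omega$ be any non-empty set of prototype tuples $R$. We will show that
$$\text{some } Z\subseteq S \text{ fits at least } e^{-37\rho D}|\Omega| \text{ members of }\Omega.\tag{8}$$

Put $B'=B+\ln n$, so that $b\le4\rho B'$. Apply Proposition 3 to the rounded profiles, with $K=\sqrt{B'}/w$. It gives a subset $\Omega'$ with
$$\ln\frac{|\Omega|}{|\Omega'|}\le4\rho nw\sqrt{B'}.\tag{9}$$
From now on $R$ is uniform on $\Omega'$. Set
$$\tau=\eta/n,\qquad\theta=\eta^3/n^5.$$

For each $x\in S$, give a rounded value $a$ the mass $\frac1n\sum_j\Pr(U_j(x)=a)$. Scan the values of positive mass in increasing order and group them into *cells*. Start a new cell whenever adding the next value would make the mass of the current cell exceed $\theta$.

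Call a cell *light* if its mass is at most $\theta$, and *heavy* otherwise. A heavy cell contains just one value. Any two consecutive cells have total mass greater than $\theta$, so there are at most $3/\theta$ cells at $x$.

Let $Q_j(x)$ be the cell containing $U_j(x)$. Write $Q_j=(Q_j(x))_{x\in S}$ and $Q=(Q_1,\dots,Q_n)$. The cell is a non-decreasing function of the distance, so Proposition 1 applies. We have $3m/(\theta w)\le3\tau^{-7}$ by (5), and $\tau^{-2}\ge4e$. Therefore
$$H(Q_j)\le w\ln(4e\tau^{-7})\le9w\ln(1/\tau).\tag{10}$$

### 4.3. The graph of near-ties

For $i\ne j$, let $M_{ij}$ be the number of $x\in S$ at which $Q_i(x)$ and $Q_j(x)$ are the same light cell. Define a graph $G$ on $[n]$ by joining $i$ to $j$ when $M_{ij}\ge\eta m/n^2$. This graph is a function of $Q$.

**Proposition 5.** $\mathbb E|G|\le5n\sqrt{B'}$.

*Proof.* Each $Q_j(x)$ equals a given light cell with probability at most $n\theta$. Thus, under the product of the laws of $Q_i$ and $Q_j$, the expectation of $M_{ij}$ is at most $mn\theta$. By Markov's inequality, $ij$ is an edge under this product law with probability at most $n^3\theta/\eta=\tau^2$.

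We use the variational inequality for relative entropy,
$$\mathbb E_\mu g\le\mathrm{KL}(\mu\|\nu)+\ln\mathbb E_\nu e^g.$$
Take $\mu$ to be the joint law of $(Q_i,Q_j)$, $\nu$ the product law, and $g$ equal to $\ln(1/\tau)$ times the indicator that $ij$ is an edge. Then $\mathbb E_\nu e^g\le1+\tau$. Since $Q_j$ is a function of $U_j$,
$$\Pr(ij\in G)\ln(1/\tau)\le I(Q_i;Q_j)+\tau\le I(Q_i;U_j)+\tau.$$
Sum over $j\ne i$, and use Proposition 3 and (10). The expected degree of $i$ is at most
$$\frac{KH(Q_i)+n\tau}{\ln(1/\tau)}\le9Kw+1\le10\sqrt{B'}.\qquad\square$$

The factor $\ln(1/\tau)$ cancels in the last display. Finer cells cost more to describe, but a near-tie between prototypes then reveals correspondingly more information.

### 4.4. Completing the proof

Call the cell of the $k$th prototype in the order at $x$ the *pivotal* cell. Let $J_x$ be the set of indices in that cell, and $A_x$ the set of indices in earlier cells. These are all determined by $Q$. Define
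$$Z=\{x:\text{the pivotal cell is heavy and }\bar h(x)=1\}\cup\{x:\text{the pivotal cell is light and }h(x)=1\}.$$
By (6), $Z$ fits the classifier. To bound its entropy, condition on a value of $Q$ and distinguish three kinds of points.

1. *The pivotal cell is heavy.* All members of $J_x$ have the same rounded distance. The rounded vote therefore uses $A_x$ and the $k-|A_x|$ smallest indices in $J_x$, so $\bar h(x)$ is already determined.

2. *The pivotal cell is light and $J_x$ is not a clique of $G$.* Then $x$ is counted in $M_{ij}$ for some non-adjacent pair $i,j$. There are at most $\binom n2\eta m/n^2\le\eta m/2$ such points, and each contributes at most $\ln2$.

3. *The pivotal cell is light and $J_x$ is a clique.* The vote uses $A_x$ and the first $k-|A_x|$ members of $J_x$ in the order at $x$. Proposition 2 applies to these points, with the conditional law of $R$.

It follows that $H(Z\mid Q)\le4\eta m+w(3+\rho)\,\mathbb E|G|$. By (10) and Proposition 5,
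$$H(Z)\le9nw(\ln n+\rho)+4D+20\rho nw\sqrt{B'}.$$

Some value of $Z$ has probability at least $e^{-H(Z)}$, so it fits at least $e^{-H(Z)}|\Omega'|$ members of $\Omega$. Since $B\ge1$, we have $\sqrt{B'}\le\ln n+\sqrt B$ and $\ln n+\rho\le\rho(\ln n+\sqrt B)$. Together with (9), this gives
$$\ln\frac{|\Omega|}{|\Omega'|}+H(Z)\le(4+9+4+20)\rho D,$$
which proves (8).

Whether a set fits a classifier depends only on the nested pair $\{f>\gamma\}\cap S\subseteq\{f>0\}\cap S$. Choose one $R$ for each of the at most $3^m$ pairs that occur with the given $\sigma$. Apply (8) repeatedly, each time removing the tuples that have been fitted. After $s$ rounds at most $3^m\exp(-se^{-37\rho D})$ tuples remain, so $3me^{37\rho D}$ sets suffice. Allowing for all $\sigma$,
$$\ln\Pi_\gamma(m)\le37\rho D+\ln m+\ln(3n)\le39\rho D,$$
because $\ln m=\rho+\ln D\le\rho D$ and $\ln(3n)\le n\le D$. This proves Proposition 4. $\square$

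## 5. Metric spaces of large capacity

In this section we assume that $k\le n/2$ and that $w$, $N/n$ and $1/\gamma$ are at least a sufficiently large absolute constant. Put
$$n_0=\Big\lfloor\frac{n-k+1}2\Big\rfloor,\qquad b_0=\Big\lfloor\frac1{10}\ln\frac Nn\Big\rfloor,$$
so that $n/4\le n_0\le n/2$. Call a metric space *admissible* if it has diameter $1$, at most $N$ points, and half-space dimension at most $w$.

### 5.1. From similarity tables to metrics

A *table* is a function $\psi:S\times\mathcal P\to[0,1]$, where $S$ is a finite set of test points and $\mathcal P$ is a finite pool of prototypes. Larger values mean greater similarity. The table has two *comparison classes*, consisting respectively of the sets
$$\{x:\psi(x,p)>\psi(x,q)\}\quad(p,q\in\mathcal P)$$
and the sets
$$\{p:\psi(x,p)>\psi(x',p)\}\quad(x,x'\in S).$$

We say that the table *shatters with gap $\Delta$* if every labeling of $S$ can be realized as follows. We choose distinct members of $\mathcal P$, between $1$ and $n_0$ of each label. At every $x$, the greatest similarity among the chosen members with the label of $x$ must exceed that among the other chosen members by at least $\Delta$.

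The next proposition uses the familiar fact that symmetric distances in $[1/2,1]$ automatically satisfy the triangle inequality.

**Proposition 6.** *Suppose that a table shatters with gap $\Delta$ and that both comparison classes have VC-dimension at most $v\ge1$. Then there is a metric space of diameter $1$, with $|S|+|\mathcal P|+2n$ points and half-space dimension $O(v)$, in which $S$ is $\gamma$-shattered for every $\gamma<\Delta/4$.*

*Proof.* Take two new sets $\mathcal P_0,\mathcal P_1$ of $n$ points each. Put $\mathcal P'=\mathcal P\cup\mathcal P_0\cup\mathcal P_1$ and $\mathcal X=S\cup\mathcal P'$. For $x\in S$ define, symmetrically,
$$d(x,p)=\tfrac78-\tfrac14\psi(x,p)\quad(p\in\mathcal P),\qquad d(x,p)=\tfrac12\quad(p\in\mathcal P_0).$$
All other pairs of distinct points are at distance $1$, and every point is at distance $0$ from itself. This is a metric.

Given a labeling of $S$, take the prototypes supplied by the table. Add $t-1$ prototypes of each label from $\mathcal P_0$, and bring the total up to $n$ using $\mathcal P_1$. At any $x\in S$, the $t$th nearest prototype of either label is the most similar chosen member of $\mathcal P$ with that label. So the labeling is realized with width at least $\Delta/4$.

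It remains to examine the half-spaces $W^{(a,b)}$.

- The trace on $S$ belongs to the first comparison class if $a,b\in\mathcal P$. In all other cases it contains at most one point or omits at most one point.
- The trace on $\mathcal P'$ belongs to the second comparison class if $a,b\in S$. It is contained in $\{a\}$ if $a\in\mathcal P'$. It equals $(\mathcal P\cup\mathcal P_0)\setminus\{b\}$ in the remaining case.

Thus an $s$-point subset of $S$ or of $\mathcal P'$ has at most $\Phi_v(s)+2s+2$ traces. A shattered set therefore has $O(v)$ points in each part. $\square$

### 5.2. The logarithmic term

This term comes from the known behavior of unions of sets, first exhibited by Eisenstat and Angluin [11]. We use the following result of Csikós, Mustafa and Kupavskii [9, Theorem 1], together with its elementary case $j=1$.

*There is an absolute constant $c_1\in(0,1/2]$ such that, for all integers $v\ge4$ and $j\ge1$, some set of $\lceil c_1vj\ln(2j)\rceil$ points in $\mathbb R^v$ is shattered by unions of at most $j$ Euclidean half-spaces.*

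**Proposition 7.** *Some admissible space has $V_\gamma=\Omega(nB_1)$, where $B_1=\min\{\ln(eN/n),\,w\ln n\}$.*

*Proof.* For a small absolute constant $c>0$, put
$$v=\min\{\lfloor cw\rfloor,b_0\}\ge4,\qquad j=\min\{n_0,\lfloor e^{b_0/v}\rfloor\},\qquad g=\lfloor n_0/j\rfloor.$$
Let $S$ consist of $g$ disjoint copies of the set above. The pool $\mathcal P$ consists of all traces $A$ of Euclidean half-spaces on a single copy, together with one extra element $q$. Let $\psi(x,A)$ be the indicator of $x\in A$, and let $\psi(x,q)=1/2$. Using $q$ as the negative prototype, and at most $j$ positive prototypes in each copy, shows that the table shatters with gap $1/2$.

The sets $A$ form a class of VC-dimension at most $v+1$, since a shattered set must lie in one copy. The sets $x^*=\{A:x\in A\}$ also form a class of VC-dimension at most $v+1$. Indeed, suppose that they shatter $s$ traces. These traces have a common point, so they come from one copy. Counting the regions of an arrangement of $s$ hyperplanes then gives $2^s\le1+\sum_{i\le v}\binom si$.

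The first comparison class consists of sets of the forms $A$, $S\setminus A$ and $A\setminus A'$. The second consists of differences of two sets $x^*$. By (2), both have VC-dimension $O(v)$. Hence the space given by Proposition 6 has half-space dimension at most $w$ if $c$ is small enough.

Each copy has at most $vj^2$ points and at most $\Phi_{v+1}(vj^2)\le(2j)^{4v}$ traces. Since $v\ln(2j)\le2b_0$, the space has at most $n(2j)^{5v}\le N$ points. Finally,
$$v\ln(2j)\ge\min\{v\ln(2n_0),b_0\}=\Omega(B_1)$$
and $gj\ge n_0/2$, so $|S|=\Omega(nB_1)$. $\square$

### 5.3. The square-root term

We now divide the test points into blocks. Within a block, a prototype's similarities are shifted by an offset that encodes an entire labeling of the block. Prototypes intended for different labelings then compare in a very simple way. Prototypes intended for the same labeling have equal offsets, and their comparison reveals the labels of a few points.

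**Proposition 8.** *Some admissible space has*
$$V_\gamma=\Omega\big(n\min\{B_2,\,w\sqrt{B_2},\,nw\}\big),\qquad B_2=\min\{\ln(eN/n),\,w\ln(e/\gamma)\}.$$

*Proof.* Let $r,u,\kappa$ be positive integers with $\kappa\le n_0$, to be chosen below. Put $g=\lfloor n_0/\kappa\rfloor$ and $\ell=\kappa^2u$.

*The test points.* There are $gr$ blocks, indexed by $(a,a')\in\mathbb Z_g\times[r]$. Each is a copy of $[\kappa]\times[\kappa]\times[u]$, whose points are numbered by $\mathrm{pos}(x)\in[\ell]$. Let $S$ be the disjoint union of the blocks. Then
$$|S|=gr\kappa^2u\ge n_0r\kappa u/2.\tag{11}$$

There are $2g\kappa$ *roles* $(\pm,a,i)$, with $a\in\mathbb Z_g$ and $i\in[\kappa]$. The point $(i,j,s)$ of block $(a,a')$ is *owned* by the two roles $(+,a,i)$ and $(-,a+a',j)$. Let $S_\alpha$ be the set of points owned by a role $\alpha$. Each $S_\alpha$ meets exactly $r$ blocks. For distinct roles,
$$|S_\alpha\cap S_{\alpha'}|\le u':=u\lceil r/g\rceil.\tag{12}$$

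*The table.* A member $p$ of $\mathcal P$ consists of a role $\alpha$ and a vector $y_\beta\in\{-1,1\}^\ell$ for each of the $r$ blocks $\beta$ that meet $S_\alpha$. Fix a bijection $\mathrm{num}:\{-1,1\}^\ell\to\{0,\dots,2^\ell-1\}$. Let $\chi$ be $1$ for positive roles and $0$ for negative roles. For $x\in S_\alpha\cap\beta$ define
$$\psi(x,p)=2^{-2\ell-1}\big(3\ell\,\mathrm{num}(y_\beta)+3\,\mathrm{pos}(x)+\chi\,y_\beta(\mathrm{pos}(x))\big),\tag{13}$$
and put $\psi(x,p)=0$ for $x\notin S_\alpha$. The values in (13) lie in $(0,1]$. They are ordered lexicographically by their three terms.

Given a labeling $y$ of $S$, choose for each role the prototype whose vectors $y_\beta$ are the restrictions of $y$. Give this prototype the sign of its role. At any $x$, only the two owners have non-zero similarity. The positive owner's similarity minus the negative owner's is $2^{-2\ell-1}y(x)$. So the table shatters with gap $2^{-2\ell-1}$.

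*The first comparison class.* A shattered set $T$ is contained in a member of the class, and hence in some $S_\alpha$. Consider the trace on $T$ of $\{x:\psi(x,p)>\psi(x,q)\}$.

- If $p$ does not have role $\alpha$, the trace has at most $u'$ points, by (12).
- If $p$ has role $\alpha$ and $q$ does not, the trace omits at most $u'$ points.
- If both have role $\alpha$, the trace is the part of $T$ in those blocks where $p$ has the larger value of $\mathrm{num}$. There are at most $2^r$ such traces.

Thus $2^{|T|}\le2\Phi_{u'}(|T|)+2^r$, and $|T|=O(u'+r)$.

*The second comparison class.* A shattered set is contained in some $\{p:\psi(x,p)>0\}$, so it involves at most two roles. Consider the trace of $\{p:\psi(x,p)>\psi(x',p)\}$ on the prototypes of one role $\alpha$. It is empty or full unless $x,x'\in S_\alpha$.

In that case, let $\beta,\beta'$ be the blocks of $x,x'$. If $\mathrm{pos}(x)>\mathrm{pos}(x')$, the trace is given by the condition $\mathrm{num}(y_\beta)\ge\mathrm{num}(y_{\beta'})$. Otherwise it is given by $\mathrm{num}(y_\beta)>\mathrm{num}(y_{\beta'})$. (If both the positions and the values of $\mathrm{num}$ agree, then so do the third terms in (13).) There are therefore at most $2r^2+2$ traces on one role, and the class has VC-dimension $O(r)$.

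*The parameters.* For a small absolute constant $c>0$, let
$$v=\lfloor cw\rfloor,\qquad L=\big\lfloor\tfrac1{10}\ln(1/\gamma)\big\rfloor,\qquad b_1=\min\{b_0,vL\},\qquad M=\min\{b_1,\,v\sqrt{b_1},\,n_0v\},$$
with $L=\infty$ if $\gamma=0$. All four are at least $1$. Choose
$$r=\min\{v,\lfloor M\rfloor\},\qquad u=\min\{v,\lfloor M/r\rfloor\},\qquad\kappa=\lfloor M/(ru)\rfloor,$$
so that $M/2\le r\kappa u\le M$.

If $\kappa\ge2$ then $r=u=v$. In that case $\kappa\le M/v^2\le n_0$ and $r\ell=v^2\kappa^2\le M^2/v^2\le b_1$. If $\kappa=1$ then $r\ell=ru\le b_1$ as well. Moreover $\ell\le L$: when $r=v$ this follows from $r\ell\le vL$, and when $r<v$ we have $u=\kappa=1$. Finally,
$$u'\le u+2r\kappa u/n_0\le3v.$$

Now apply Proposition 6. The resulting space has half-space dimension $O(v)$, which is at most $w$ for small enough $c$. It has at most $4n2^{r\ell}\le4n2^{b_0}\le N$ points. The set $S$ is $\gamma$-shattered because $2^{-2\ell-3}>\gamma$, which for $\gamma>0$ follows from $2\ell+3\le5L$. By (11), $|S|\ge n_0M/4$. Since $v=\Omega(w)$ and $b_1=\Omega(B_2)$, this is the required bound. $\square$

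## 6. Main results

**Theorem 1.** *Let $N\ge n\ge2$ and $w\ge1$ be integers, let $k<n$ be odd, and let $0\le\gamma\le1$. Consider majority votes of the $k$ nearest of $n$ prototypes, and put*
$$D(\gamma)=n\min\big\{B,\ w(\ln n+\sqrt B),\ nw\big\},\qquad B=\min\Big\{\ln\frac{eN}n,\ w\ln\frac{en}\gamma\Big\}.$$

*(a) Every distance space with at most $N$ points and half-space dimension at most $w$ satisfies $V_\gamma(\mathcal X)\le350D(\gamma)$. The VC-dimension of the classifiers is at most $350D(0)$.*

*(b) There are absolute constants $c_0,C_0>0$ with the following property. If $k\le n/2$, $w\ge C_0$, $N\ge C_0n$ and $\gamma\le1/C_0$, then some metric space of diameter $1$, with at most $N$ points and half-space dimension at most $w$, satisfies $V_\gamma(\mathcal X)\ge c_0D(\gamma)$.*

*Proof.* If $\Pi_\gamma(m)=2^m$ and $m\ge eD$, then Proposition 4 gives $(m/D)\ln2\le40\ln(m/D)$. This forces $m\le350D$, and proves both statements in (a).

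For (b), note that $B\le B_1+B_2$. If $B_2\le B_1$, then $D\le2nB_1$ and Proposition 7 suffices. Otherwise $B_1<B_2\le\ln(eN/n)$, so $B_1=w\ln n$ and $B\le2B_2$. Then
$$D\le nB_1+2n\min\{B_2,\,w\sqrt{B_2},\,nw\},$$
and we take the better of the spaces in Propositions 7 and 8. $\square$

We next apply Proposition 4 to learning. Let $P$ be a probability distribution on $\mathcal X\times\{-1,1\}$. Let $P_m$ be the empirical distribution of $m$ independent examples drawn from $P$. The error of a classifier is at most $P(Yf(X)\le0)$.

**Theorem 2.** *There is an absolute constant $C$ such that the following holds for every space as in Theorem 1(a), every $P$, and every $0<\delta<1$. With probability at least $1-\delta$, for all classifiers and all $\gamma\in[0,1]$ simultaneously,*
$$P(Yf(X)\le0)\le P_m(Yf(X)\le\gamma)+C\sqrt{\frac{D(\gamma)\ln\big(e+m/D(\gamma)\big)+\ln(1/\delta)}m}.$$

*Proof.* First fix $\gamma$. We follow the usual symmetrization argument [3, Chapter 10]. Let $m\epsilon^2\ge2$, and let $P'_m$ come from a second, independent sample. By Chebyshev's inequality, the probability that some classifier has $P(Yf\le0)>P_m(Yf\le\gamma)+\epsilon$ is at most twice the probability that some classifier has
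$$P'_m(Yf\le0)>P_m(Yf\le\gamma)+\epsilon/2.\tag{14}$$

Let $S$ be the set of points in the two samples. Fix a family of at most $\Pi_\gamma(2m)$ subsets of $S$ containing a fit for every classifier. Reversing the prototype labels replaces $f$ by $-f$, so the family contains sets $Z_1$ and $Z_{-1}$ fitting $f$ and $-f$ respectively. On $S\times\{-1,1\}$, the set $E=\{(x,y):x\notin Z_y\}$ satisfies
$$\{yf\le0\}\subseteq E\subseteq\{yf\le\gamma\}.$$
Hence (14) implies $P'_m(E)>P_m(E)+\epsilon/2$.

Exchange corresponding examples of the two samples independently at random. This leaves $S$ unchanged. Hoeffding's inequality and a union bound show that the original probability is at most
$$2\,\Pi_\gamma(2m)^2e^{-m\epsilon^2/8}.$$
Proposition 4 now gives the assertion for this $\gamma$. (It is trivial when $2m<eD$.)

The function $D$ is continuous and non-increasing on $[0,1]$. For each integer $j\ge D(1)$, let $\gamma_j$ be the least $\gamma$ with $D(\gamma)\le j$. Apply the fixed-width result to every $\gamma_j$, with $\delta2^{-j}$ in place of $\delta$. Given any $\gamma$, take $j=\lceil D(\gamma)\rceil$. Then $\gamma_j\le\gamma$ and $D(\gamma_j)\le j\le2D(\gamma)$, so the assertion follows after increasing $C$. $\square$

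**Remark 1.** By Theorem 2, minimizing the empirical $\gamma$-error on $O\big((D\ln(1/\epsilon)+\ln(1/\delta))/\epsilon^2\big)$ examples gives, with probability $1-\delta$, error at most $\min_fP(Yf\le\gamma)+\epsilon$. Under the hypotheses of Theorem 1(b), the order of $D$ cannot be improved by any algorithm. For distributions on the $\gamma$-shattered set, that minimum equals the Bayes error. So $\Omega(D/\epsilon^2)$ examples are necessary when $\epsilon,\delta<1/64$, by [3, Theorem 5.2].

### 6.1. Comparison with other results

Fix $w\ge C_0$ and $k=1$, and let $n$ grow. The table compares the order of the largest VC-dimension with the two counting bounds.

| $\log N$ | Counting prototype sets | Counting pairs | Theorem 1 |
|---|---|---|---|
| $\log^2n$ | $n\log^2n$ | $n^2\log n$ | $n\log n$ |
| $n$ | $n^2$ | $n^2\log n$ | $n^{3/2}$ |
| $n^2$ | $n^3$ | $n^2\log n$ | $n^2$ |

If the size of the space is unrestricted, Theorem 1 gives, in the range of part (b), a worst-case capacity of order
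$$nw\min\big\{\Lambda,\ \ln n+\sqrt{w\Lambda},\ n\big\},\qquad\Lambda=\ln(en/\gamma).$$
For fixed $w$, quadratic capacity therefore requires a width of $e^{-\Omega(n^2)}$.

The closest earlier result is Theorem 1 of [4], for $k=1$. Its leading complexity term is $n^2w_l$, where $w_l$ is an explicit upper estimate for the VC-dimension of the shifted half-spaces $\{x:d(x,q)-d(x,p)>\gamma\}$. The estimate is computed from the number of distance differences above the threshold.

Suppose that $d$ vanishes on the diagonal, $d(x,q)=1$ for some $x,q$, and $\gamma<1/2$. For every $p$, one of $d(x,q)-d(x,p)$ and $d(x,p)-d(x,x)$ exceeds $\gamma$. Thus at least $|\mathcal X|-1$ differences exceed $\gamma$, and the definition in [4] gives $w_l\ge\log_2|\mathcal X|$. In this situation, taking $N=|\mathcal X|$ gives $D=O(nw_l)$. The argument of [4] can also be run with the true VC-dimension of the shifted half-spaces. That parameter may be smaller than $w$, and our results do not determine the optimal dependence on it.

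In $\mathbb R^v$, pairwise counting appears in [10, Chapter 19] and [12]. Anthony [2] obtained the sharp order $vn\log n$ for $v\ge4$ and $n\ge3$, with an upper bound valid for all $k$. By Theorem 1, every distance space with $\log N=O(\log^2n)$ obeys the corresponding bound $O(wn\log n)$. For fixed $w\ge C_0$, this is exactly the range of sizes in which that bound is guaranteed.

Attias and Kontorovich [7] bound the fat-shattering dimension of maxima and other aggregates by covering each component class separately. In our setting, separate covers lead to the term $nB$, as in Section 4.1. The square root comes from treating the prototypes jointly. Ashlagi, Livni, Moran and Waknine [6] ask when the triangle inequality alone makes linear combinations of distance functions learnable at a given margin. For prototypes, Theorem 1(b) shows that once $w$ and $N$ are prescribed, the triangle inequality does not lower the order of the worst-case capacity in the stated range.

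## 7. Conclusions

We have determined the order of the worst-case capacity of prototype classifiers in terms of the number of prototypes, the size of the space, its half-space dimension and the width. The upper bound holds on every finite distance space and for every odd number $k$ of votes. The matching lower bound holds for $k\le n/2$ once $w$, $N/n$ and $1/\gamma$ exceed an absolute constant. For fixed, sufficiently large $w$, the capacity passes from $n\log n$ to $n^2$ as $n\sqrt{\log N}$.

We have not determined the smallest half-space dimension that permits quadratic capacity. It would also be interesting to know the corresponding law when only the shifted half-spaces of [4] are assumed to have small VC-dimension.
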